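\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{method}{Method}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the limits of over-relaxation in Kaczmarz and SOR methods for solving large consistent linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-relaxation gives the block Kaczmarz method with two blocks a square-root speed-up. We prove that, in the worst case, this speed-up is lost from three blocks on, for all selection rules and all relaxation parameters in $[0,2]$. For a fixed partition into $t\ge3$ blocks and parameters in $[0,\omega]$, where $1\le\omega\le2$, the optimal worst-case number of steps that reduce the squared error by a factor $\varepsilon$ is asymptotic to $\frac{t-\omega}{2\omega\lambda}\ln\frac1\varepsilon$ as $\lambda,\varepsilon\to0$. Here $\lambda=\sigma_{\min}^2(A)/\beta$, $\beta$ is the upper paving bound, and the dimension is unrestricted. A random rule that only avoids the last block attains this bound. For single rows, we construct positive definite matrices with five nonzeros per row and condition number $\kappa$ on which SOR needs the work of $\Omega(\kappa/\ln^2\kappa)$ sweeps to halve the error. This holds for every sequence of coordinates and of parameters in $[0,2]$ that does not depend on the right-hand side. Finally, a regularized Gaussian system of polynomial size needs $\Omega(\kappa/\ln^2\kappa)$ block steps for every partition into $t\ge3$ equal blocks and most right-hand sides.
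\end{abstract}

\section{Introduction}\label{sec:1}

Consider a consistent linear system
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
whose rows are divided into blocks $\V_1,\dots,\V_t$. The relaxed block Kaczmarz method \cite{Kac,Elf} chooses an index $i_k$ and a parameter $\omega_k\in[0,2]$, and computes
\begin{equation}\label{eq:step}
x_{k+1}=x_k+\omega_kA_{\V_{i_k}}^\dagger\bigl(b_{\V_{i_k}}-A_{\V_{i_k}}x_k\bigr).
\end{equation}
The interval $[0,2]$ is the range in which a step cannot increase the error. If $A$ has full row rank, the substitution $x=A^Ty$ turns \eqref{eq:step} into successive over-relaxation (SOR) for $AA^Ty=b$, and the Euclidean norm into the energy norm \cite{BE}.

Much work has gone into the choice of $i_k$. Strohmer and Vershynin \cite{SV} analyzed random rows, Needell and Tropp \cite{NT} random blocks, and Bai and Wu \cite{BW} a greedy random rule. Sun and Qin \cite{SQ} select the block with the largest residual. If $\|A_{\V_i}\|_2^2\le\beta$ for all $i$ and $\lambda=\sigma_{\min}^2(A)/\beta$, their maximum residual block Kaczmarz (MRBK) method reduces the squared error by the factor $1-\lambda/(t-1)$ at every step after the first. They also give an averaged variant (MRABK) with a parameter $\omega\in(0,2)$, and they ask for better step sizes and better partitions. All these guarantees give iteration counts proportional to $1/\lambda$.

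There is a classical reason to hope for much more. Young \cite{You} showed that over-relaxation replaces the condition number by its square root for consistently ordered matrices. Kahan obtained a gain of the same order for Stieltjes matrices; see \cite[Chapter 4]{Var}. Every system with two blocks enjoys this speed-up; see also \cite{FG,PY}. For general systems a square root is available through momentum \cite{LW}. On the negative side, Oswald \cite{Osw}, Sun and Ye \cite{SY}, and Yu and Diakonikolas \cite{YD} gave slow examples for cyclic orders. Such examples leave open whether another order, combined with varying parameters, can always recover the square root.

In this paper we show that it cannot. We prove three results.

\begin{enumerate}
\item For a fixed partition with $t\ge3$ and parameters in $[0,\omega]$, $1\le\omega\le2$, the optimal worst-case iteration count is asymptotic to
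\[
\frac{t-\omega}{2\omega\lambda}\ln\frac1\varepsilon\qquad(\lambda,\varepsilon\to0)
\]
(Theorem \ref{thm:sharp}). The lower bound holds even for rules that know the solution, and it covers MRBK and MRABK.
\item For single rows, there are sparse matrices with $\operatorname{cond}(AA^T)=\kappa$ on which every product of $N$ relaxed projections has spectral radius at least $1-CN\ln^2\kappa/(m\kappa)$ (Theorem \ref{thm:point}). This covers all orders and parameters in $[0,2]$ that are chosen without reference to $b$.
\item The matrices in the first two results can be exponentially large. A regularized Gaussian matrix with $O(t\kappa^3)$ rows already requires $\Omega(\kappa/\ln^2\kappa)$ steps \eqref{eq:step}, for every partition into $t\ge3$ equal blocks, most right-hand sides, and every adaptive rule (Theorem \ref{thm:gauss}).
\end{enumerate}

The lower bounds share one mechanism. A relaxed projection is an average of the identity and a reflection. Each reflection splits a small piece off the slowly converging part of the error. With two blocks these pieces can line up, so that their sum grows linearly. With three blocks they can be made nearly orthogonal for all orders at once, and their sum grows only like a square root.

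Section \ref{sec:2} presents the optimal method and its convergence theory. Sections \ref{sec:3}, \ref{sec:4} and \ref{sec:5} contain the three lower bounds, and Section \ref{sec:6} concludes.

\medskip
\noindent\textbf{Notation and conventions.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_{\min}$ for the smallest nonzero singular value, and $[t]=\{1,\dots,t\}$. We assume $x_0\in\mathcal R(A^T)$ and put $x_\star=A^\dagger b$ and $e_k=x_k-x_\star$. With $P_i=A_{\V_i}^\dagger A_{\V_i}$, step \eqref{eq:step} reads $e_{k+1}=(I-\omega_kP_{i_k})e_k$. The class $\mathcal C(t,\lambda)$ consists of the consistent systems, of any size, with $t$ blocks and $\sigma_{\min}^2(A)\ge\lambda\max_i\|A_{\V_i}\|^2$. For these,
\begin{equation}\label{eq:H}
H:=P_1+\dots+P_t\succeq\lambda I\quad\text{on }\mathcal R(A^T),
\end{equation}
because $P_i\succeq A_{\V_i}^TA_{\V_i}/\|A_{\V_i}\|^2$. A word $w=j_k\cdots j_1$ over $[t]$ is \emph{reduced} if adjacent letters differ. Its length is $|w|=k$ and its \emph{head} is $j_k$. For matrices $T_1,\dots,T_t$ we write $T_w=T_{j_k}\cdots T_{j_1}$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

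\section{Non-repeating relaxed block Kaczmarz method}\label{sec:2}

The method of this section uses no residual information. It only remembers the previous block. For single rows and $\omega=1$, such rules appear in \cite{Nut,Yan}.

\begin{method}[Non-repeating relaxed block Kaczmarz]\label{meth}\leavevmode\\
\textbf{Input:} $A$, $b$, $x_0$, $\ell$, $\omega\in(0,2)$ and a partition with $t\ge2$. \textbf{Output:} $x_\ell$.\\
1: Put $i_{-1}=1$.\\
2: \textbf{for} $k=0,1,\dots,\ell-1$ \textbf{do}\\
3: \quad Draw $i_k$ uniformly from $[t]\setminus\{i_{k-1}\}$.\\
4: \quad Compute $x_{k+1}$ from \eqref{eq:step} with $\omega_k=\omega$.\\
5: \textbf{end for}
\end{method}

Our analysis uses the norm defined by $H^{-1}$, as Liu and Wright \cite{LW} do for momentum. We add a correction for the excluded block.

\begin{theorem}\label{thm:upper}
Let the system belong to $\mathcal C(t,\lambda)$, and put
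\[
\gamma=\frac{\omega}{t-\omega},\qquad
\nu=\frac{(t-2)(2t-1)\gamma^2}{\omega(2-\omega)},\qquad
L=(\lambda^{-1/2}+\gamma)^2+\nu,\qquad \tau=\frac{2\gamma}{L}.
\]
Then Method \ref{meth} satisfies $\Ex\|e_k\|^2\le\exp(1-\tau k)\|e_0\|^2$ for all $k\ge0$.
\end{theorem}

\begin{proof}
We work in $\mathcal R(A^T)$ and write $\|y\|_*^2=y^TH^{-1}y$. From \eqref{eq:H} and $P_j\preceq H$ we get
\begin{equation}\label{eq:star}
\|y\|_*\le\lambda^{-1/2}\|y\|,\qquad \|P_jy\|_*\le\|P_jy\|.
\end{equation}
Define
\[
y_k=e_k+\gamma P_{i_{k-1}}e_k,\qquad
\Phi_k=\|y_k\|_*^2+\gamma^2\|(I-P_{i_{k-1}})e_k\|^2+\nu\|e_k\|^2 .
\]
By \eqref{eq:star}, $\|y_k\|_*\le\lambda^{-1/2}\|e_k\|+\gamma\|P_{i_{k-1}}e_k\|$. Hence $0\le\Phi_k\le L\|e_k\|^2$.

Condition on the first $k$ steps. Write $e=e_k$, $i=i_{k-1}$ and $D=\sum_{j\ne i}\|P_je\|^2$. Since $\omega+\gamma(\omega-1)=(t-1)\gamma$, we have
\[
y_{k+1}=e-(t-1)\gamma P_{i_k}e,\qquad \Ex y_{k+1}=y_k-\gamma He .
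\]
The mean satisfies
\[
\|y_k-\gamma He\|_*^2=\|y_k\|_*^2-2\gamma\|e\|^2-\gamma^2\|P_ie\|^2+\gamma^2D .
\]
By \eqref{eq:star}, the variance satisfies
\[
\Ex\|y_{k+1}-\Ex y_{k+1}\|_*^2
=\gamma^2\sum_{\substack{j<j'\\ j,j'\ne i}}\|P_je-P_{j'}e\|_*^2\le2(t-2)\gamma^2D .
\]
For the other two terms of $\Phi_{k+1}$ we have
\[
\Ex\|(I-P_{i_k})e_{k+1}\|^2=\|e\|^2-\frac{D}{t-1},\qquad
\Ex\|e_{k+1}\|^2=\|e\|^2-\frac{\omega(2-\omega)D}{t-1}.
\]
When these relations are combined, the multiples of $D$ cancel, because $(2t-3)(t-1)-1=(t-2)(2t-1)$. Thus
\[
\Ex\Phi_{k+1}\le\Phi_k-2\gamma\|e_k\|^2\le\exp(-\tau)\Phi_k .
\]

Now take full expectations. The norms $\|e_l\|$ do not increase, so for $0\le j\le k$,
\[
2\gamma(k-j+1)\Ex\|e_k\|^2\le2\gamma\sum_{l=j}^k\Ex\|e_l\|^2\le\Ex\Phi_j\le L\exp(-\tau j)\|e_0\|^2 .
\]
If $k\ge1/\tau$, the choice $j=k-\lfloor1/\tau\rfloor$ gives the claim. If $k<1/\tau$, it follows from $\|e_k\|\le\|e_0\|$.
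\end{proof}

\begin{remark}\label{rem:two}
For $t=2$ the method alternates and $\nu=0$. The choice $\omega=2/(1+\sqrt\lambda)$ gives $\gamma=\lambda^{-1/2}$ and $\tau=\sqrt\lambda/2$, which is the classical square-root speed-up. For $t\ge3$ we always have $\gamma\le2$. The next section shows that no other rule avoids this limitation.
\end{remark}

\section{Lower bound for relaxed block Kaczmarz methods}\label{sec:3}

We allow a class of iterations that is larger than \eqref{eq:step}.

\begin{definition}
Fix a partition and $\omega\in[1,2]$. A sequence $x_0,x_1,\dots$ is \emph{$\omega$-admissible} if each $x_{k+1}$ lies in the convex hull of the points
\[
x_l,\qquad x_l+\omega A_{\V_i}^\dagger(b_{\V_i}-A_{\V_i}x_l)\qquad(0\le l\le k,\ i\in[t]).
\]
\end{definition}

This includes \eqref{eq:step} with arbitrary indices and arbitrary $\omega_k\in[0,\omega]$, however they are computed. It also includes averages of simultaneous projections and of earlier iterates.

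\begin{lemma}\label{lem:hull}
Let $T_i=I-\omega P_i$. For an $\omega$-admissible sequence, $e_k$ is a convex combination of the vectors $T_we_0$ with $w$ reduced and $|w|\le k$.
\end{lemma}

\begin{proof}
We have $T_i^2=(2-\omega)T_i+(\omega-1)I$, which is a convex combination. So for reduced $w$, the matrix $T_iT_w$ is a convex combination of reduced products of length at most $|w|+1$. The claim follows by induction.
\end{proof}

It therefore suffices to build a system on which all reduced words are slow. For $\omega=2$, the construction below is a truncated form of the Pytlik--Szwarc representations \cite{PS}, which realize Haagerup's positive definite function $z^{|w|}$ \cite{Haa}.

\begin{theorem}\label{thm:tree}
Let $t\ge2$, $\omega\in[1,2]$, $N\ge1$ and $\frac{\omega-1}{t-1}<z<1$. Put
\[
\lambda_z=\frac{1-z}{\omega}\Bigl(t-1-\frac{\omega-1}{z}\Bigr).
\]
There is a system in $\mathcal C(t,\lambda_z)$, with orthonormal rows in each block and $\|x_\star\|=1$, on which every $\omega$-admissible sequence with $x_0=0$ satisfies
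\[
\|x_k-x_\star\|\ge z^k\qquad(0\le k\le N).
\]
\end{theorem}

\begin{proof}
Index the unknowns by the reduced words of length at most $N$. Let $o$ be the empty word, and let $\delta_u$ be the coordinate vectors. Put $p=1/\omega$ and $p_0=(1-z)/\omega$. Block $i$ has one row for each word $u$ that does not have head $i$, namely
\[
\begin{cases}
\sqrt{p_0}\,\delta_o-\sqrt{1-p_0}\,\delta_i,&u=o,\\
\sqrt{p}\,\delta_u-\sqrt{1-p}\,\delta_{iu},&1\le|u|<N,\\
\delta_u,&|u|=N.
\end{cases}
\]
The rows of a block are unit vectors with disjoint supports.

We first bound the smallest singular value. Let $q=\lambda_z/(1-z)$. For real $a,a'$,
\begin{align*}
\bigl(\sqrt p\,a-\sqrt{1-p}\,a'\bigr)^2&\ge\frac{q}{t-1}a^2-qz\,a'^2,\\
\bigl(\sqrt{p_0}\,a-\sqrt{1-p_0}\,a'\bigr)^2&\ge\frac{\lambda_z}{t}a^2-qz\,a'^2 .
\end{align*}
Indeed, in the two differences the coefficients of $a^2$ and $a'^2$ are
\[
\Bigl(\frac{\omega-1}{\omega(t-1)z},\ \frac{(t-1)z}{\omega}\Bigr)
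\qquad\text{and}\qquad
\Bigl(\frac{p_0(z+\omega-1)}{tz},\ \frac{tz}{\omega}\Bigr).
\]
They are nonnegative, with products $p(1-p)$ and $p_0(1-p_0)$, so both differences are perfect squares.

Sum these inequalities over the rows in $\|Ax\|^2$. The term $x_o^2$ receives the coefficient $\lambda_z$. Every other $x_u^2$ receives $-qz$ from the row that joins $u$ to a shorter word. From its other $t-1$ rows it receives $q$ if $|u|<N$, and $t-1\ge q$ if $|u|=N$. Hence $\|Ax\|^2\ge\lambda_z\|x\|^2$.

Take $x_\star=-\delta_o$ and $b=Ax_\star$, so that $e_0=\delta_o$. If $1\le|u|<N$ and $i$ is not the head of $u$, then
\[
T_i\delta_u=\sqrt{\omega-1}\,\delta_{iu},\qquad
T_i\delta_o=z\delta_o+\omega\sqrt{p_0(1-p_0)}\,\delta_i .
\]
By induction, for every reduced $w$ with $|w|\le N$, the vector $T_w\delta_o-z^{|w|}\delta_o$ is a combination of vectors $\delta_u$ such that $1\le|u|\le|w|$ and $u$ has the same head as $w$. In particular $\delta_o^TT_w\delta_o=z^{|w|}$. Lemma \ref{lem:hull} now gives $\|e_k\|\ge\delta_o^Te_k\ge z^k$.
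\end{proof}

\begin{remark}
The MRABK step is $x_k+\omega_k\|r\|^2\|A_{\V_i}^Tr\|^{-2}A_{\V_i}^Tr$, where $r$ is the residual of the chosen block. For orthonormal blocks this equals \eqref{eq:step}, so Theorem \ref{thm:tree} applies to it. For $\omega=1$ the matrix with $N=1$, of size $t^2\times(t+1)$, works for all $k$, since then $T_i\delta_j=0$ for $j\ne i$.
\end{remark}

Let $K(t,\omega,\lambda,\varepsilon)$ be the least $k$ with the following property: for every system in $\mathcal C(t,\lambda)$ and every $x_0$, some $\omega$-admissible sequence has $\|e_k\|^2\le\varepsilon\|e_0\|^2$.

\begin{theorem}\label{thm:sharp}
Let $t\ge3$, $\omega\in[1,2]$, $0<\lambda\le1/16$ and $0<\varepsilon<1$. Then
\[
\frac{1}{1+8\lambda}\,\frac{t-\omega}{2\omega\lambda}\ln\frac1\varepsilon
\ \le\ K(t,\omega,\lambda,\varepsilon)\ \le\
\Bigl\lceil(1+25\sqrt\lambda)\,\frac{t-\omega}{2\omega\lambda}\Bigl(1+\ln\frac1\varepsilon\Bigr)\Bigr\rceil .
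\]
Method \ref{meth} with the parameter $\min\{\omega,2-\sqrt\lambda\}$ achieves the upper bound in mean square.
\end{theorem}

\begin{proof}
Let $\gamma=\omega/(t-\omega)\le2$ and $g=\gamma\lambda\le1/8$. Put $u=g(1+4g)$ and $z=1/(1+u)$. Since $\omega-1\le t-\omega$,
\[
\lambda_z=\frac{u\,(t-\omega-(\omega-1)u)}{\omega(1+u)}\ge\frac{u(1-u)}{\gamma(1+u)}\ge\lambda .
\]
The last inequality is equivalent to $(1+4g)(2+4g)\le4$, which holds for $g\le1/8$. If $k$ steps suffice, Theorem \ref{thm:tree} with $N=k$ gives $z^{2k}\le\varepsilon$. As $\ln(1/z)\le u\le\gamma\lambda(1+8\lambda)$, the lower bound follows.

For the upper bound let $s=\sqrt\lambda\le1/4$ and $\omega'=\min\{\omega,2-s\}$. Let $\gamma',\nu',L',\tau'$ be the quantities of Theorem \ref{thm:upper} for $\omega'$. Then
\[
\frac{\gamma}{\gamma'}=1+\frac{t(\omega-\omega')}{\omega'(t-\omega)}\le1+2s,\qquad
\nu'\le\frac{2(2t-1)}{(t-2)s}\le\frac{10}{s}.
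\]
Hence $\lambda L'\le(1+2s)^2+10s\le1+15s$, and
\[
\frac1{\tau'}\le\frac{(1+2s)(1+15s)}{2\gamma\lambda}\le\frac{1+25s}{2\gamma\lambda}.
\]
Theorem \ref{thm:upper} gives the claim in mean square, and so at least one realization of the method reaches the required accuracy.
\end{proof}

We can now compare the convergence factors of the squared error. To first order in $\lambda$, the guarantee of \cite{SQ} and the optimal worst-case factors are
\[
\rho_{\rm MRBK}=1-\frac{\lambda}{t-1},\qquad
\rho_{\omega\le1}=1-\frac{2\lambda}{t-1},\qquad
\rho_{\omega\le2}=1-\frac{4\lambda}{t-2}.
\]
Thus the best selection rule halves the guaranteed iteration count of MRBK. The best selection rule and step sizes together divide it by $4(t-1)/(t-2)$, which is at most $8$.

\section{Lower bound for relaxed single-row Kaczmarz methods}\label{sec:4}

Theorem \ref{thm:tree} uses dependent rows and updates whole blocks. Classical SOR corresponds to independent rows, which may be visited one at a time in any order. To treat it, we use matrices
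\begin{equation}\label{eq:ridge}
A=[\,X\ \ \sigma I_m\,],\qquad X\in\R^{m\times n},\quad\sigma>0,
\end{equation}
which have $n+m$ columns and satisfy $AA^T=XX^T+\sigma^2I$. Define $J:\R^m\to\R^{n+m}$ by $Jy=(0,y)$. The slowly converging errors will lie in
\[
\mathcal S=J\ker X^T\subset\mathcal R(A^T).
\]

\begin{theorem}\label{thm:point}
Let $\kappa\ge2$. Take a bipartite $3$-regular graph of girth greater than $\kappa$, with $n$ vertices and $m=3n/2$ edges. Let $X$ have the row $(\delta_u-\delta_v)^T$ for each edge $uv$, and let $\sigma^2=6/(\kappa-1)$. Then $AA^T$ has condition number $\kappa$ and five nonzeros per row.

Let $T$ be any product of $N$ matrices $I-\omega_la_la_l^T/\|a_l\|^2$, where each $a_l^T$ is a row of $A$ and $\omega_l\in[0,2]$. Then the spectral radius of $T$ on $\mathcal R(A^T)$ satisfies
\[
\varrho(T)\ge1-C\,\frac Nm\,\frac{\ln^2\kappa}{\kappa}.
\]
\end{theorem}

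Such graphs exist: take the bipartite double cover of a cubic graph of large girth \cite{ES}.

The proof rests on a formula for products of reflections. We state it for blocks, since Section \ref{sec:5} needs it too. For $l=1,\dots,N$, let $E_l$ consist of some rows of $I_m$, and assume that $X_l=E_lX$ has full row rank. Put $A_l=E_lA$ and
\[
R=(I-2A_N^\dagger A_N)\cdots(I-2A_1^\dagger A_1),
\]
\[
W_0=I,\qquad W_l=(I-2X_l^\dagger X_l)W_{l-1},\qquad F_l=2(X_lX_l^T)^{-1}X_lW_{l-1}.
\]
Let $E$ and $F$ be the matrices with block rows $E_l$ and $F_l$. Let $\Delta(Z)$ be the block lower triangular part of $Z$, with the diagonal blocks halved. Call a matrix \emph{$r$-small} if it is the sum of a matrix of rank at most $r$ and a matrix of squared Frobenius norm at most $r$.

\begin{lemma}\label{lem:small}
Let $\Delta(EE^T)=E_+E_-^T$ and $\Delta(FF^T)=F_+F_-^T$ be any factorizations. If the four matrices
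\[
Q_1=\sigma E^TF_+,\quad Q_2=\sigma F_-^TE_+,\quad Q_3=\sigma E_-^TF_+,\quad Q_4=\sigma F_-^TE
\]
are $r$-small, then
\[
\tfrac12\|(R-I)J\|_F^2=\tr J^T(I-R)J\le42r .
\]
\end{lemma}

\begin{proof}
The equality holds because $R$ is orthogonal. When the reflections are applied to $x$ in turn, the $l$th one subtracts $A_l^Ty_l$, where
\[
\tfrac12A_lA_l^Ty_l=A_lx-\sum_{j<l}A_lA_j^Ty_j .
\]
This gives the compact form of a product of reflections (cf.\ \cite{Pug}),
\begin{equation}\label{eq:WY}
I-R=A^TE^T\,\Delta(EAA^TE^T)^{-1}EA .
\end{equation}

We claim that $\Delta(EXX^TE^T)\,\Delta(FF^T)=I$. The diagonal blocks of this product are identities. Since $X_l^TF_l=W_{l-1}-W_l$, its block $(l,j)$ with $l>j$ telescopes to
\[
\tfrac12X_l\bigl[(W_{j-1}+W_j)-(W_{l-1}+W_l)\bigr]F_j^T .
\]
This vanishes, because $(W_{j-1}+W_j)F_j^T=0$ and $X_l(W_{l-1}+W_l)=0$.

Insert $AA^T=XX^T+\sigma^2I$ and $AJ=\sigma I$ in \eqref{eq:WY}. By the claim,
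\[
Y:=J^T(I-R)J=\sigma^2E^T\bigl[(F_+F_-^T)^{-1}+\sigma^2E_+E_-^T\bigr]^{-1}E
=Q_1(I+Q_2Q_3)^{-1}Q_4 .
\]
The last step uses $U(I+VU)^{-1}=(I+UV)^{-1}U$, in which either inverse exists if the other does.

A matrix of squared Frobenius norm at most $r$ has at most $4r$ singular values above $1/2$. So there are matrices $\hat Q_a$ with
\[
\operatorname{rank}(Q_a-\hat Q_a)\le5r,\qquad\|\hat Q_a\|\le\tfrac12,\qquad\|\hat Q_a\|_F^2\le r .
\]
The singular values of $\hat Y=\hat Q_1(I+\hat Q_2\hat Q_3)^{-1}\hat Q_4$ sum to at most $4r/3$, and $\operatorname{rank}(Y-\hat Y)\le20r$. Since $\|Y\|\le2$, Weyl's inequality shows that the singular values of $Y$ sum to at most $40r+4r/3\le42r$.
\end{proof}

We obtain the factorizations by bisection, as in the Rademacher--Menshov inequality. Split a finite set of steps into an earlier and a later part whose sizes differ by at most one, and repeat down to singletons. Call all the sets that occur \emph{nodes}, and denote the earlier and later parts of a node $\mathcal I$ by $\mathcal I^-$ and $\mathcal I^+$. Let $Z$ be a matrix whose block rows vanish outside the initial set, and let $Z_{\mathcal I}$ be $Z$ with the block rows outside $\mathcal I$ set to zero. Each pair of steps is separated exactly once, so
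\begin{equation}\label{eq:bisect}
\Delta(ZZ^T)=\sum_{|\mathcal I|\ge2}Z_{\mathcal I^+}Z_{\mathcal I^-}^T+\frac12\sum_{|\mathcal I|=1}Z_{\mathcal I}Z_{\mathcal I}^T .
\end{equation}
Thus $\Delta(ZZ^T)=Z_+Z_-^T$, where each factor is a row of matrices $Z_{\mathcal I}$, scaled by numbers in $(0,1]$, in which every node occurs at most twice.

\begin{proof}[Proof of Theorem \ref{thm:point}]
The matrix $X^TX$ is the Laplacian of a bipartite cubic graph, so $\|X\|^2=6$. Since $XX^T$ is singular, $\operatorname{cond}(AA^T)=(6+\sigma^2)/\sigma^2=\kappa$. Each edge meets four others, which gives five nonzeros per row.

\emph{Step 1: products of reflections.} Assume that all $\omega_l=2$. Put a token on each vertex, and let step $l$ exchange the two tokens on the edge that it uses. Then $W_l$ is the resulting permutation matrix. The column of $E$ that belongs to an edge marks the steps that use this edge. The column of $F$ that belongs to a token marks the steps at which it moves, with the sign $\pm1$ given by its direction along the edge. So $E$ has $N$ nonzero entries and $F$ has $2N$.

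The matrices $\Delta(EE^T)$ and $\Delta(FF^T)$ are sums of terms $\Delta(ZZ^T)$, one for each column $Z$. We apply \eqref{eq:bisect} to each column separately, bisecting its own support, and concatenate the factors. This defines $E_\pm$ and $F_\pm$.

Call a node \emph{long} if it has more than $\kappa$ elements. In a support of size $\ell$, a long node at depth $j$ requires $2^j<2\ell/\kappa$, so there are at most $4\ell/\kappa$ long nodes. Setting the columns of all long nodes to zero therefore changes each $Q_a$ by a matrix of rank at most $8N/\kappa+16N/\kappa=24N/\kappa$.

Consider a remaining entry of $Q_a/\sigma$. Up to a factor in $(0,1]$, it is the net number of crossings of one edge by one token, during a time interval in which the token moves at most $\kappa$ times. By the girth assumption, the edges of this walk form a tree. The crossings of any edge therefore alternate in direction, and the entry has modulus at most $1$.

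The entry is zero unless its two nodes share a step. In each support, a step lies in at most $h=1+\lceil\log_2\kappa\rceil$ nodes that are not long. It involves one edge and two tokens. Hence at most $N\cdot2h\cdot4h$ entries are nonzero. As $\sigma^2\le12/\kappa$, each $Q_a$ is $r$-small with $r=96Nh^2/\kappa$. Lemma \ref{lem:small} gives
\begin{equation}\label{eq:trace}
\tr J^T(I-T)J\le C_1N\,\frac{\ln^2\kappa}{\kappa}.
\end{equation}

\emph{Step 2: general parameters.} Each factor of $T$ is a convex combination of the identity and a reflection. So $T$ is a convex combination of products of at most $N$ reflections, and \eqref{eq:trace} remains valid. It also applies to $T^k$, with $kN$ in place of $N$.

Let $\Pi$ be the orthogonal projector onto $\mathcal S$, and let $d=\dim\mathcal S\ge m/3$. Since $T^k$ is a contraction, the quadratic form of $I-T^k$ is nonnegative. Therefore
\begin{equation}\label{eq:powers}
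\tr(\Pi T^k)\ge d(1-k\eta)\quad(k\ge0),\qquad\eta=3C_1\frac Nm\frac{\ln^2\kappa}{\kappa}.
\end{equation}

\emph{Step 3: the spectral radius.} We show that $1-\varrho(T)\le12\eta$. We may assume $\varrho(T)<1$ and $0<\eta<1/2$. Put $s=1-2\eta$, and restrict $T$ to the $m$-dimensional invariant space $\mathcal R(A^T)$. The quadratic form of $(I-sT)^{-1}$ is nonnegative, so \eqref{eq:powers} gives
\[
\frac{m}{1-\varrho(T)}\ge\tr(I-sT)^{-1}\ge\sum_{k\ge0}s^k\tr(\Pi T^k)
\ge d\Bigl(\frac1{1-s}-\frac{\eta s}{(1-s)^2}\Bigr)\ge\frac{m}{12\eta}.\qedhere
\]
\end{proof}

\begin{remark}
The theorem covers SOR and symmetric SOR in every ordering, with parameters that may vary from step to step. It also covers random schedules that are independent of $b$. Indeed, for $e_0$ uniform on the unit sphere of $\mathcal S$, \eqref{eq:powers} gives $\Ex\|e_N\|\ge\Ex\,e_0^TTe_0\ge1-\eta$. It does not cover single-row rules that inspect the residual.
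\end{remark}

\begin{remark}
For $N=m$ the bound is sharp up to the factor $\ln^2\kappa$. Let $a=2+\sigma^2$ be the diagonal entry of $AA^T$. The lower triangular part $G$ of $AA^T$ has norm at most $3a$. One sweep with $\omega=1$ therefore lowers $\|e\|^2$ by $a\|G^{-1}Ae\|^2\ge\sigma^2\|e\|^2/(9a)\ge\|e\|^2/(9\kappa)$.
\end{remark}

\section{Lower bound for all equal row partitions}\label{sec:5}

We return to block methods with arbitrary adaptive rules. The next theorem shows that the obstruction occurs for random matrices of polynomial size. It also shows that it persists when the equal blocks are chosen after inspecting the matrix.

\begin{theorem}\label{thm:gauss}
Let $t\ge3$ and $\kappa\ge C$, let $n\ge C\kappa^3$ be even, and put $m=tn/2$. Let $A$ be given by \eqref{eq:ridge}, where $\sigma^2=m/\kappa$ and $X$ has independent standard normal entries. With probability at least $1-\exp(-cm)$, we have $\operatorname{cond}(AA^T)\le4\kappa$, and every partition into $t$ blocks of $n/2$ rows has the following property.

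For all $b$ outside a set of standard Gaussian measure at most $\exp(-cm)$, which depends on $A$ and on the partition, every $2$-admissible sequence with $x_0=0$ satisfies
\[
\|x_k-x_\star\|\ge\tfrac12\|x_\star\|\qquad\text{for all }k\le c\kappa/\ln^2\kappa .
\]
\end{theorem}

We use four standard facts. In the first three, $f$ is $\Lambda$-Lipschitz for the Euclidean or Frobenius distance.
\begin{enumerate}
\item[(a)] For a standard Gaussian vector, $\Pr(f>\Ex f+s)\le\exp(-s^2/(2\Lambda^2))$ \cite{Led}.
\item[(b)] On the unit sphere of $\R^d$, $\Pr(f>\Ex f+s)\le2\exp(-c_0ds^2/\Lambda^2)$ \cite{Led}.
\item[(c)] For Haar measure on $SO(n)^t$, $n\ge4$, we have $\operatorname{Var}f\le C_0\Lambda^2/n$ \cite[Chapter 5]{Mec}.
\item[(d)] With probability at least $1-2\exp(-s^2/2)$, all $n$ singular values of $X$ are within $\sqrt n+s$ of $\sqrt m$ \cite{DS}.
\end{enumerate}

We also need a trace estimate. Its proof is a Schwinger--Dyson argument of the kind used by Hastings \cite{Has}.

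\begin{lemma}\label{lem:SD}
Let $S_1,\dots,S_t$ be the reflections in independent uniformly distributed subspaces of dimension $n/2$ in $\R^n$. If $w$ is reduced, $|w|=k\ge1$ and $n\ge C_2k^2$, then $|\Ex\tr S_w|\le2k$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$ the trace is zero. If $k\ge3$ and the first and last letters agree, we cancel them inside the trace and apply the induction hypothesis. So let $w=iu$, where $u$ neither begins nor ends with $i$.

Write $S_j=U_j\operatorname{diag}(-I,I)U_j^T$ with $U_j$ Haar distributed in $SO(n)$. For a nonempty reduced word $v$ with $|v|<k$, the function $\tr S_v$ is $2k\sqrt n$-Lipschitz. By (c) and the induction hypothesis,
\begin{equation}\label{eq:second}
\Ex(\tr S_v)^2\le(4+4C_0)k^2\le n,
\end{equation}
if we take $C_2=4+4C_0$.

Let $\Omega$ run over the matrices $\delta_a\delta_{a'}^T-\delta_{a'}\delta_a^T$ with $a<a'$. A direct computation gives
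\[
\sum_\Omega\tr(\Omega M\Omega M')=\tr(M^TM')-\tr M\,\tr M' .
\]
The value of $\Ex\tr(\Omega S_w)$ does not change when $S_i$ is conjugated by $\exp(s\Omega)$. Differentiate at $s=0$ and sum over $\Omega$. The first letter of $w$ contributes $-n\,\Ex\tr S_w$. Each further occurrence of $i$, say $u=u'iu''$, contributes the expectation of
\[
\tr(S_{u'}^TS_{u''})-\tr(S_iS_{u'}^TS_iS_{u''})+\tr S_{u'}\tr S_{u''}-\tr S_{iu'}\tr S_{iu''}.
\]
The words $u',u'',iu',iu''$ are nonempty, reduced and shorter than $w$. By \eqref{eq:second} and the Cauchy--Schwarz inequality, this expectation has modulus at most $4n$. There are at most $k/2$ such occurrences, so $n|\Ex\tr S_w|\le2kn$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $N=\lfloor c\kappa/\ln^2\kappa\rfloor\le\kappa$ and $T_i=I-2P_i$. We may assume $N\ge1$.

\emph{Step 1: one partition and one word.} Fix a partition and a reduced word $w=j_k\cdots j_1$ with $k\le N$. Use the notation of Lemma \ref{lem:small}, with $E_l$ selecting the block $\V_{j_l}$. Put
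\[
S_i=I-2X_{\V_i}^\dagger X_{\V_i},\qquad B_i=4(X_{\V_i}^TX_{\V_i})^\dagger .
\]
The mean of the inverse Wishart distribution gives $\mu:=\Ex\tr B_i=4n/(n-2)\le8$. The blocks are independent and rotation invariant, and the singular values of a block are independent of its row space. Hence
\[
\Ex[B_i\mid S_1,\dots,S_t]=\frac\mu n(I-S_i).
\]

We have $\Ex\|E_l^TF_l\|_F^2=\mu$. For $l<l'$, the Frobenius inner product of $E_l^TF_l$ and $E_{l'}^TF_{l'}$ is zero unless $j_l=j_{l'}=i$ for some $i$. In that case it equals $-\tr(B_iS_u)$, where $u=j_{l'-1}\cdots j_{l+1}$. Both $u$ and $iu$ are nonempty and reduced. By Lemma \ref{lem:SD}, the expected inner product has modulus at most $4N\mu/n$. Since $n\ge4N^2$, every set $\mathcal I$ of steps satisfies
\[
\Ex\Bigl\|\sum_{l\in\mathcal I}E_l^TF_l\Bigr\|_F^2\le2\mu|\mathcal I|\le16|\mathcal I| .
\]

Apply \eqref{eq:bisect} to $Z=E$ and to $Z=F$, bisecting $\{1,\dots,k\}$. Up to transposition and factors in $(0,1]$, the blocks of each $Q_a$ are the matrices $\sigma\sum_{l\in\mathcal I\cap\mathcal I'}E_l^TF_l$, where $\mathcal I,\mathcal I'$ are nodes. Each step lies in at most $h=1+\lceil\log_2\kappa\rceil$ nodes. So $\Ex\|Q_a\|_F^2\le16\sigma^2N(2h)^2$. Lemma \ref{lem:small} with $r=\sum_a\|Q_a\|_F^2$ gives
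\[
\Ex\|(T_w-I)J\|_F^2\le84\cdot256\,\frac{mNh^2}{\kappa}\le\frac{m}{1600},
\]
provided that $c$ is small.

\emph{Step 2: all partitions and all words.} For a matrix $M$ of full row rank, the differential of $P=M^\dagger M$ is $M^\dagger\,dM\,(I-P)$ plus its transpose. Since $\|A_{\V_i}^\dagger\|\le1/\sigma$ for every $X$, the function $X\mapsto\|(T_w-I)J\|_F$ is $(4N/\sigma)$-Lipschitz. By (a), the inequality
\begin{equation}\label{eq:frob}
\|(T_w-I)J\|_F\le\sqrt m/20
\end{equation}
fails with probability at most $\exp(-m^2/(51200\,\kappa N^2))$. There are at most $t^mt^{N+1}\le t^{2m}$ pairs of a partition and a word, and $m/(\kappa N^2)\ge Ct/2$. So for large $C$, \eqref{eq:frob} holds for all pairs with probability at least $1-\exp(-m)$.

By (d) with $s=0.08\sqrt m$, we may also assume that the singular values of $X$ lie in $[0.1\sqrt m,\,1.9\sqrt m]$. This gives $\operatorname{cond}(AA^T)\le4\kappa$.

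\emph{Step 3: the right-hand side.} Fix such an $X$ and a partition. Let $b$ be standard Gaussian, and write $b=b_0+b_1$ with $b_0\in\ker X^T$ and $b_1\in\mathcal R(X)$. These spaces have dimensions $m-n\ge m/3$ and $n\le2m/3$. By (a), $\|b_1\|\le2\|b_0\|$ outside a set whose measure is exponentially small in $m$.

The decomposition $x_\star=Jb_0/\sigma+A^\dagger b_1$ is orthogonal. For large $C$ we therefore have
\[
\|A^\dagger b_1\|\le\frac{10\|b_1\|}{\sqrt m}\le\frac{20}{\sqrt\kappa}\,\frac{\|b_0\|}{\sigma}\le\frac18\|x_\star\| .
\]
The vector $y=b_0/\|b_0\|$ is uniform on the unit sphere of $\ker X^T$. By \eqref{eq:frob}, the $2$-Lipschitz function $\|(T_w-I)Jy\|$ has mean at most $\sqrt3/20$. By (b), it is at most $1/4$ for all reduced $w$ with $|w|\le N$, outside a set of measure at most $2t^{N+1}\exp(-c_1m)$. This is again exponentially small in $m$.

For all remaining $b$ and all these words,
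\[
\|(T_w-I)x_\star\|\le\bigl(\tfrac14+\tfrac28\bigr)\|x_\star\|=\tfrac12\|x_\star\| .
\]
Since $e_0=-x_\star$, Lemma \ref{lem:hull} gives $\|e_k-e_0\|\le\frac12\|e_0\|$ for $k\le N$, and the theorem follows.
\end{proof}

\begin{remark}
For fixed $t$, Theorem \ref{thm:upper} with $\omega=1$ halves the error of these systems in $O(\kappa)$ steps, so Theorem \ref{thm:gauss} is sharp up to the factor $\ln^2\kappa$. If the same rows are divided into two blocks, $O(\sqrt\kappa)$ steps suffice by Remark \ref{rem:two}. Gaussian blocks are not orthonormal, so this theorem concerns relaxed projections and not the MRABK step.
\end{remark}

\section{Conclusions}\label{sec:6}

For a fixed partition into $t\ge3$ blocks, we have found the best worst-case rate that selection rules and relaxation parameters in $[0,\omega]$ can give, for $1\le\omega\le2$. The factor for the squared error is $1-2\omega\lambda/(t-\omega)$ to first order in $\lambda$, and a non-repeating random rule attains it. The square-root speed-up of over-relaxation therefore holds for all systems only when there are two blocks. In general it cannot be recovered by choosing the equal blocks according to the matrix, or by any single-row schedule that is independent of the right-hand side.

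Three questions remain open here. The first is whether the logarithms in Theorems \ref{thm:point} and \ref{thm:gauss} can be removed. The second is whether the single-row bound holds for some matrices of polynomial size. The third is whether a single-row rule that inspects the residual can obtain the square root on every system.

\end{document}
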